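# Constant Cost Steepest Descent with Lookahead: A Characterization for Partial Update Schemes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast local search for NK-Landscapes and MAX-kSAT uses partial updates: each variable has a list of stored quantities, and a bit flip visits only that list. We determine exactly when such a scheme can report the best move and its gain at constant cost after every flip. An update to a priority queue, or to a similar aggregate with constant size entries, counts as one step. Costs are worst case over all flips and all $k$-bounded functions with a given interaction structure.

For single bit moves, the optimal cost is governed by one parameter $\tau$ of the structure. It always lies between $\Omega(\tau)$ and a polynomial in $\tau$, and it is $\Theta(\tau)$ if the interaction graph excludes a fixed complete bipartite graph. For exact lookahead to Hamming distance $r$, constant cost is possible if and only if the graphs that occur in the interaction graph, with each edge subdivided at most $r$ times, have bounded density. Constant cost at every radius therefore characterizes bounded expansion. The algorithms run on an ordinary RAM with one extra logarithmic factor. The lower bounds need no complexity hypothesis, but they apply only to partial update schemes.

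**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms:** Theory, Algorithms

**Keywords:** Local Search, Pseudo-Boolean Functions, MAX-kSAT, Bounded Expansion

## 1. INTRODUCTION

A flip in a $k$-bounded pseudo-Boolean function changes only the subfunctions that contain the flipped bit. In this paper we determine when this locality can be turned into exact steepest descent at constant cost per move. The answer does not depend on the maximum number of subfunctions in which a variable occurs.

Whitley and Chen [18] maintain one score per variable and prove an $O(1)$ average cost per move. Their proof changes steepest descent in two ways: frequently occurring variables are made Tabu, and the best move is sometimes approximated. Their worst case bound is $O(N)$ for $N$ variables. Chicano et al. [4] find an improving move within Hamming distance $r$ in constant time, provided that every variable occurs in a bounded number of subfunctions. Neither paper shows whether a frequently occurring variable has to be expensive.

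We study this question for *partial update schemes*, a model defined in Section 2 that includes both methods. Theorem 1 gives the optimal cost of single bit steepest descent. It is tight up to a constant factor on every structure that excludes a fixed complete bipartite graph, and up to a polynomial on all structures. Theorem 3 shows that exact lookahead to distance $r$ has constant cost precisely when subdivisions with at most $r$ interior vertices per edge have bounded density. The algorithms use no Tabu rule and no approximation. They avoid storing the scores, and instead store the best move of a group of variables for each setting of the few expensive variables that the group shares.

For example, one flip in a planar instance can change $\Theta(N)$ scores, yet the optimal cost is $O(1)$ at every fixed radius. On $d$-degenerate graphs, the optimal worst case cost of a single bit move is $\Theta(N^{1-1/d})$. For quadratic functions on scale-free random graphs with exponent $2<\beta<3$, it is $N^{3-\beta}$ up to logarithmic factors, with high probability.

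We build on the theory of sparse graphs [14]. Dvořák et al. [8] maintain first-order properties in constant time on classes of bounded expansion, and existential properties in time $O(N^\varepsilon)$ on nowhere dense classes. Toruńczyk [17] maintains semiring aggregates in logarithmic time on classes of bounded expansion. On those classes our upper bounds are close to these results. The new points are that radius $r$ needs sparsity only up to $r$ subdivisions, that the cost for $r=1$ is determined far beyond those classes, and that converse bounds hold. The parameter $\tau$ is a variant of the neighborhood complexity of Reidl et al. [15].

Polynomial lower bounds for unrestricted dynamic algorithms rest on fine-grained hypotheses; see [11] for dynamic circuit evaluation. Some such hypotheses have recently been refuted [1]. We restrict the model instead, and count subfunctions in the manner of Nechiporuk [13]. Brody and Larsen [3] use related encoding arguments for non-adaptive data structures.

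## 2. THE WALSH TRANSFORM AND PARTIAL UPDATES

Let $V=\{1,\dots,N\}$. For $F\subseteq V$, let $1_F$ be its indicator string, and let $x\oplus F$ be $x$ with the bits of $F$ flipped. A *structure* $\mathcal K$ is a family of subsets of $V$ of size at most $k$ that contains the singletons and is closed under subsets. Put $n=|\mathcal K|$. A function is *on* $\mathcal K$ if

$$f(x)=\sum_{b\in\mathcal K}w_b\psi_b(x),\qquad \psi_b(x)=(-1)^{\sum_{i\in b}x_i}.$$

Equivalently, $f$ is a polynomial in the bits whose monomials belong to $\mathcal K$. A sum of $O(N)$ subfunctions of $k$ bits is on a structure with $n=O(N)$.

The polynomial coefficients are integers bounded by a fixed power of $n$, at least $n^4$, and a word has $\Theta(\log n)$ bits. Our algorithms only add, subtract and compare Walsh coefficients, so they also work with real values. Hidden constants may depend on $k$ and on the radius $r$.

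The *interaction graph* $G$ joins $u\ne v$ when $\{u,v\}\in\mathcal K$. Let $\Gamma(v)$ be the set of neighbors of $v$, and let $\Gamma[v]=\Gamma(v)\cup\{v\}$. We minimize $f$, so the *gain* of a move $F$ is $f(x)-f(x\oplus F)$. As in [18], the gain of flipping $v$ is $2S_v(x)$, where

$$S_v(x)=\sum_{b\ni v}w_b\psi_b(x).$$

A *partial update scheme* for $\mathcal K$ preprocesses $f$ and a starting string, with no time limit. It creates *items* and gives each variable a list of items. An item may be on many lists. There are two kinds.

1. A *cell* holds one word.
2. A *slot* or a *total* belongs to an *aggregate*. An aggregate has any number of slots, all with the same number of words, and an associative and commutative operation. Its total always equals the combination of its slots. The operations come from a menu of size $n^{O(1)}$ that does not depend on $f$. A priority queue is an aggregate under the operation max.

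When $p$ is flipped, a deterministic program receives $p$, the current string and the list of $p$. The program may depend on $\mathcal K$ but not on $f$, and it has no other memory. It knows items only by their positions on the list. It may read them, overwrite cells and slots, append these items to other lists, and drop them from the list of $p$. It then reports a best move of size at most $r$, possibly empty, together with its gain.

The *cost* of the flip is the number of words in the items on the list of $p$. Let $\mathrm{cost}_r(\mathcal K)$ be the least worst case cost of a scheme, taken over all $f$ on $\mathcal K$ and all flip sequences. Flips are arbitrary, as they are in plateau search and iterated local search. Section 3.4 considers pure descents.

The score vectors of [4, 18], with the move buffer viewed as an aggregate, are schemes with *fixed lists*, meaning lists that never change. Watched literals [12] are an example of lists that change. Computation is free in the model, which only strengthens lower bounds. For our algorithms we also give RAM times, with each aggregate stored as a balanced binary tree.

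**Lemma 1.**
Fix a scheme, a starting string, and a flip sequence that ends at $x$. Let $X\subseteq V$ be nonempty. Let $\mathcal G$ be a family of functions on $\mathcal K$ with $2\le\log_2|\mathcal G|\le n^{O(1)}$. Suppose that any two members have different best gains at some string that agrees with $x$ outside $X$. Then, for at least half of the members, the lists of the variables in $X$ hold a total of
$$\Omega(\log|\mathcal G|/\log n)$$
words at the end of the sequence. The same is true for schemes that only report whether the string is a local optimum, if those reports distinguish the members.

**Proof:**
Suppose the lists hold at most $\Lambda\le n^{O(1)}$ words. Write down each list entry with its owner, kind and content, and number the items and aggregates in order of appearance. For each aggregate that appears, also write down its operation and the combination of its slots, if any, that are on none of these lists. This takes $O(\Lambda\log n)$ bits.

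Flips in $X$ cannot bring any other item onto these lists. The description therefore determines the reports for all further flips in $X$, and so it determines $f$. At most $2^{O(\Lambda\log n)}$ members of $\mathcal G$ have such a description. This is at most $|\mathcal G|/2$ when $\Lambda$ is a small enough multiple of $\log|\mathcal G|/\log n$. □

## 3. STEEPEST DESCENT

Choose a nonempty $X\subseteq V$ and a *label* $L_v\subseteq\Gamma(v)\cap X$ for every $v\notin X$. A *trigger* is a set

$$L_v\cup c,\qquad\text{where } v\notin X,\quad c\subseteq X,\quad c\cup\{v\}\in\mathcal K.$$

We will see that setting the bits of a trigger to 1 can make $v$ an improving move. Define

$$\tau=\max_{X,L,t}\frac{\text{number of distinct triggers of size }t}{|X|},$$

raised to 1 if it is smaller.

Let $s$ be the least positive integer such that every set of $s$ variables has fewer than $2^s$ common neighbors. If $G$ excludes a fixed complete bipartite subgraph, then $s=O(1)$. If $s\ge2$, some $s-1$ variables have $2^{s-1}$ common neighbors, and every subset of these variables can be used as a label. Hence $\tau\ge 2^{s-1}/s^2$, and for every structure

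$$2^s=O(\tau^2).\tag{1}$$

### 3.1 Eliminating Variables

Call $v\in V$ *closed* at $X$ if $|\Gamma[v]\cap X|\le s$, and *open* otherwise. The *records* of $X$ are:

- the distinct nonempty sets $T=\Gamma[v]\cap X$ with $v$ closed;
- the distinct pairs $(v,c)$ with $v$ open and $c=b\cap X\neq\emptyset$ for some $b\in\mathcal K$ containing $v$.

A record *contains* the variables of $T$ or of $c$. Given an order on $V$, let $X_p$ consist of $p$ and all later variables. Let $\rho_p$ be the number of records of $X_p$ that contain $p$.

**Lemma 2.**
For every order there is a scheme with fixed lists for $r=1$ in which flipping $p$ costs $2^{O(s)}(1+\rho_p)$. This remains true if $s$ is replaced throughout by any positive integer.

**Proof:**
For a nonempty set $c$, let $\mathrm{first}(c)$ be its earliest member, and let $c^-$ be $c$ without that member. The *suffixes* of $c$ are $c,c^-,\dots,\emptyset$. Let $P(v)$ be the longest suffix of $\Gamma[v]$ with at most $s$ members. The scheme has two layers.

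*Sums.* If $v\in b\in\mathcal K$, then $b\cap P(v)$ is a suffix of $b$. Say that $b$ *passes through* $(v,c)$ if $c$ is a suffix of $b$ that contains $b\cap P(v)$. For each such pair keep a cell

$$C(v,c)=\sum_{b\text{ passes through }(v,c)}w_b\,\psi_{b\setminus c}(x).$$

If $c\not\subseteq P(v)$, link $(v,c)$ to the parent $(v,c^-)$ and mark the link with $\mathrm{first}(c)$. This variable is not in $P(v)$. A cell equals the sum of its children, each signed by the bit that marks its link, plus $w_c$ if $v\in c$. Flipping $p$ thus negates the contribution across each link marked $p$, and each difference is passed up through at most $k$ links.

The roots define a table, indexed by the assignments $\alpha$ to $P(v)$:

$$E_v(\alpha)=\sum_{c\subseteq P(v)}C(v,c)\psi_c(\alpha),\qquad S_v(x)=E_v(x|_{P(v)}).\tag{2}$$

Missing cells count as zero.

*Maxima.* For each suffix $T$ of a set $P(v)$, and each assignment $\alpha$ to $T$, keep a priority queue $Q(T,\alpha)$. Equal suffixes share their queues. Link each nonempty $T$ to the parent $T^-$, and mark the link with $\mathrm{first}(T)$. The slots of $Q(T,\alpha)$ hold:

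- the pair $(E_v(\alpha),v)$, for each $v$ with $P(v)=T$;
- the total of $Q(T',\alpha')$, for each child $T'$ of $T$, where $\alpha'$ extends $\alpha$ by the current value of $\mathrm{first}(T')$.

By induction, the total of $Q(T,\alpha)$ is the largest table entry among the variables $v$ for which $T$ is a suffix of $P(v)$. Here each table is read at $\alpha$ on $T$ and at $x$ on the rest of $P(v)$. By (2), the queue of $T=\emptyset$ holds the best flip.

*Cost.* If the link above $(v,c)$ is marked $p$, then $\Gamma[v]\cap X_p$ contains $p$ and all $s$ members of $P(v)$. So $v$ is open at $X_p$, and $(v,c)$ is a record of $X_p$. If the link above $T$ is marked $p$, then $T=\Gamma[v]\cap X_p$ for some closed $v$, so $T$ is a record of $X_p$. Hence at most $\rho_p$ links are marked $p$.

Each of these links affects at most one table and one chain of at most $s+1$ suffixes, with at most $2^s$ queues per suffix. Put the $2^{O(s)}$ items needed for these updates, for both values of every bit, on the list of $p$. Put the root total on every list. □

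**Lemma 3.**
Every nonempty $X$ has at most $2^{O(s)}\tau|X|$ records.

**Proof:**
Closed variables in $X$ give at most $|X|$ records. The records of the other closed variables are triggers of size at most $s$, with $L_v=\Gamma(v)\cap X$ and $c=\emptyset$. There are at most $s\tau|X|$ of these.

For each open $v$, choose a set $L_v$ of $s$ neighbors in $X$. Let $X'$ be a uniformly random subset of $X$. A record $(v,c)$ *survives* if $v\notin X'$ and $L_v\cup(c\setminus\{v\})\subseteq X'$. This has probability at least $2^{-s-k}$, so we can fix an $X'$ for which at least this fraction of the records $(v,c)$ survives.

A surviving record gives the trigger $L_v\cup(c\setminus\{v\})$ of $X'$, for the labels $L_v\cap X'$. Its size is between $s$ and $s+k-1$, so at most $k\tau|X|$ distinct triggers arise. Given the trigger, there are at most $2^{s+k}$ choices for each of $L_v$ and $c\setminus\{v\}$. There are then fewer than $2^s$ choices for $v$, which is a common neighbor of $L_v$. These choices determine the record, because $v\in c$ exactly when $v\in X$. □

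### 3.2 One-time Costs and the Optimal Bound

The order is built greedily. Start from $X=V$, and repeatedly remove a variable of $X$ that is contained in the fewest records. A record contains at most $s+k$ variables, so Lemma 3 gives

$$\rho_p\le 2^{O(s)}\tau\qquad\text{for every }p.\tag{3}$$

Keep the records in a balanced dictionary and the counts in a heap. There are $O(n)$ records at the start. A record changes only when it loses a variable, or when its open variable becomes closed, and each variable closes at most once. The order and both layers are therefore built in time $2^{O(s)}n\log n$.

**Theorem 1.**
For every structure,
$$\Omega(\tau)\le \mathrm{cost}_1(\mathcal K)\le 2^{O(s)}\tau .$$
The upper bound is polynomial in $\tau$. It is attained by an algorithm with worst case RAM time $2^{O(s)}\tau\log n$ per flip.

If it is enough to report some improving flip or to confirm a local optimum, then RAM time $2^{O(s)}\tau$ suffices, and every scheme has cost $\Omega(\tau/\log n)$.

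**Proof:**
The upper bound follows from Lemma 2 and (3), and it is polynomial in $\tau$ by (1). For the weaker task, replace each key by its sign. A queue is then three doubly linked lists, and an update takes constant time.

For the lower bounds we may assume $\tau\ge2$. Take $X$, labels, and a family $\mathcal F$ of $m=\tau|X|$ triggers of equal size. Write each $T\in\mathcal F$ as $L_{v_T}\cup c_T$. For $a\in\{0,\dots,n\}^{\mathcal F}$, put

$$f_a(x)=\sum_{v\notin X}x_v\Big(n^2\sum_{u\in L_v}(1-x_u)-\sum_{T:\,v_T=v}a_T\prod_{u\in c_T}x_u\Big).$$

This function is on $\mathcal K$. Consider the string $1_T$ for $T\in\mathcal F$.

- A flip in $X$ has gain 0.
- If $v\notin X$ and $L_v\not\subseteq T$, then flipping $v$ has gain at most 0, since at most $n$ triggers are assigned to $v$.
- If $v\notin X$ and $L_v\subseteq T$, the gain is the sum of $a_{T'}$ over the triggers $T'\subseteq T$ assigned to $v$. Equal sizes force $T'=T$.

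The best gain at $1_T$ is therefore $a_T$. Start at the zero string and apply Lemma 1 to these $(n+1)^m$ functions. For half of them the lists of $X$ hold $\Omega(m)$ words, so some flip costs $\Omega(\tau)$.

Finally, $1_T$ is a local optimum exactly when $a_T=0$. Restricting to $a\in\{0,1\}^{\mathcal F}$ gives the last claim. □

Lemma 1 applies after any flip sequence. The lower bounds thus also hold for the expected cost of every step of a uniform random walk on $X$, when $a$ is random. Every step of this walk is a neutral move.

### 3.3 Degenerate and Scale-free Graphs

A graph is *$d$-degenerate* if each of its subgraphs has a vertex of degree at most $d$.

**Corollary:** Fix $d\ge1$ and $k\ge2$. The largest value of $\mathrm{cost}_1$ over structures with $d$-degenerate interaction graphs is $\Theta(N^{1-1/d})$.

**Proof:**
Here $s\le d+1$. Given $X$, let $Y$ be the set of variables outside $X$ with more than $d$ neighbors in $X$. Counting edges gives $(d+1)|Y|\le d(|X|+|Y|)$, so $|Y|\le d|X|$. The graph on $X\cup Y$ has $O(|X|)$ cliques, so $Y$ supplies $O(|X|)$ triggers.

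Every other variable supplies at most $2^d$ triggers, each of size at most $d$. These number $O(\min(N,|X|^d))$, and hence $\tau=O(N^{1-1/d})$. The bound is attained by joining a new variable to each $d$-subset of $X$. □

For $2<\beta<3$, let $\omega_i=(N/i)^{1/(\beta-1)}$. The scale-free graph of Chung and Lu [5] joins $i$ and $j$ independently with probability $\min(1,\omega_i\omega_j/N)$. Flipping variable 1 typically costs the score vector method $\Omega(N^{1/(\beta-1)})$. The optimal exponent is smaller.

**Corollary:** For fixed $\beta$ and $k=2$, with high probability this graph has
$$\Omega(N^{3-\beta}/\log^2N)\le\mathrm{cost}_1\le O(N^{3-\beta}\log N).$$

**Proof:**
Variables $i$ and $j$ are always joined when $ij\le N^{3-\beta}$. Let $h=2\lceil\log_2N\rceil$ and $X=\{1,\dots,h\}$. Give the variables $j$ with $h<j\le N^{3-\beta}/h$ distinct labels of size $h/2$. Theorem 1 gives the lower bound.

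For the upper bound, use Lemma 2 with threshold 1 and the order $N,N-1,\dots,1$. Then $X_p=\{1,\dots,p\}$ and $\rho_p=O(1+Z_p)$, where $Z_p$ counts the neighbors of $p$ that lie in $X_p$ or have another neighbor there. This is a sum of independent indicators.

Put $y_v=\omega_v\omega_p/N$, and note that $\sum_{u\le p}\omega_u=O(p\omega_p)$. The variables in $X_p$ contribute $O(p\omega_p^2/N)=O(N^{3-\beta})$ to the mean of $Z_p$. Up to a constant factor, the others contribute at most

$$\sum_v y_v\min(1,py_v)\le p^{\beta-2}\sum_v y_v^{\beta-1}=O\big((N/p)^{3-\beta}\log N\big).$$

Chernoff's bound and a union bound over $p$ finish the proof. □

### 3.4 Averaging over a Descent

The experiments in [18] found that expensive variables flip rarely on random NK-Landscapes. On other instances a pure descent can flip them all the time, and no choice of fixed lists makes them cheap.

**Theorem 2.**
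For infinitely many $N$ there is a structure with $n=O(N)$ such that every scheme with fixed lists has a bad instance of the following kind. The instance is a MAX-2SAT formula with $O(N)$ clauses of weight at most 12. Steepest descent from the zero string makes $\Theta(N)$ moves, at average cost $\Omega(N/\log^3N)$.

**Proof:**
Let $d$ be even, $m=\binom d{d/2}$ and $\ell=dm$. The variables are $q_0,\dots,q_d$, clock bits $z_1,\dots,z_\ell$, and a bit $y_T$ for each $d/2$-subset $T$ of $\{1,\dots,d\}$.

Consider the schedule of $\ell$ steps that flips $q_1,\dots,q_d$ cyclically, starting from zero. Let $e_i$ be the literal that step $i$ makes true. Put $z_0=e_0=1$ and $z_{\ell+1}=0$, and write $\bar u=1-u$. For a family $\mathcal M$ of $d/2$-subsets, let $f=-g$, where

$$g=-3\sum_{j=0}^dq_j+\sum_{i=1}^{\ell}z_i(5-6\bar z_{i-1}-2\bar e_{i-1}-4\bar e_i)+\sum_{T\in\mathcal M}y_T\Big(6-12\sum_{j\in T\cup\{0\}}\bar q_j\Big).$$

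Each term is a weighted clause, up to an additive constant.

Suppose that $y=0$, $q_0=0$, exactly the clock bits $z_1,\dots,z_i$ are 1, and the schedule has completed $i-1$ or $i$ steps. Neither $q_0$ nor any $y_T$ is improving. Each $q_j$ initially prefers 0 by a margin of 3. The clock bit of a step on $q_j$ reverses this preference to a margin of 1, and the next clock bit raises the new margin to 3. So the only improving flip of $q$ is step $i$, if it is still pending.

The preference of $z_h$ for the value 1 is
$$5-6\bar z_{h-1}-2\bar e_{h-1}-4\bar e_h+6z_{h+1}.$$
Consecutive steps use different bits. The preference is therefore positive for $h\le i$, equal to $1-2\bar e_i$ for $h=i+1$, and negative for $h>i+1$. The descent thus alternates between clock bits and steps. It makes $2dm$ moves and flips each of $q_1,\dots,q_d$ exactly $m$ times.

At the string with $y=z=0$ and $q=1_{T\cup\{0\}}$, the best gain is 6 if $T\in\mathcal M$ and at most 5 otherwise. Apply Lemma 1 after flipping $q_0$, with $X=\{q_1,\dots,q_d\}$. For some $\mathcal M$, the lists of $X$ hold $\Omega(m/\log N)$ words. The lists are fixed, so the descent has average cost $\Omega(m/(d\log N))$. Finally, $N=\Theta(dm)$ and $d=\Theta(\log N)$. □

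## 4. LOOKAHEAD

The statistical lookahead of [18] replaces $f$ by its average over the Hamming neighbors. This multiplies $w_b$ by $1-2|b|/N$. Averaging over a larger Hamming sphere also just rescales each Walsh coefficient [16]. These surrogates are on $\mathcal K$, so the algorithm of Theorem 1 applies to them.

Exact lookahead depends on more of the graph. Say that a simple graph $J$ *occurs at depth $r$* if $G$ contains a subdivision of $J$ with at most $r$ interior vertices on each edge. Let $\delta_r$ be the largest density $|E(J)|/|V(J)|$ of such a graph, raised to 1 if it is smaller. By the definition of $s$, the graph $G$ contains a complete bipartite graph with $s-1$ vertices on each side. Hence

$$s\le 2\delta_r+1.\tag{4}$$

### 4.1 Consequences of Sparse Subdivisions

The next two lemmas are variants of known facts about sparse graphs [7, 14, 19]. We prove them because the exact depth matters.

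**Lemma 4.**
$\tau\le(2\delta_1)^{O(s)}$.

**Proof:**
Put $D=\delta_1$. A graph whose subgraphs all have density at most $D$ is $\lfloor 2D\rfloor$-degenerate. It therefore has at most $(2D+1)^{j-1}$ nonempty cliques of size at most $j$ per vertex.

Fix $X$ and labels. Go through the variables $v\notin X$, and assign to $v$ an unused pair from $\Gamma(v)\cap X$ whenever there is one. The assigned pairs form a graph $J$ on $X$ that occurs at depth 1, as do its subgraphs. So at most $D|X|$ variables receive a pair. For every other $v$, the set $\Gamma(v)\cap X$ is a clique of $J$.

Let $Y$ be the set of variables outside $X$ that received a pair or have at least $s$ neighbors in $X$. Each $s$-clique of $J$ has fewer than $2^s$ common neighbors in $G$, so $|Y|\le(D+2^s(2D+1)^{s-1})|X|$. A trigger from $v\in Y$ is determined by the clique $c\cup\{v\}$ of $G[X\cup Y]$ and its member $v$. There are at most $k(2D+1)^{k-1}|X\cup Y|$ of these. Every other trigger is a clique of $J$ of size less than $s$. □

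Given an order $\prec$ on $V$, let $R(v)$ consist of $v$ and every $u\succ v$ that is joined to $v$ by a path of length at most $r+1$ whose interior precedes $v$.

**Lemma 5.**
An order with $|R(v)|\le W=(2\delta_r)^{O(1)}$ for all $v$ can be found in polynomial time.

**Proof:**
Put $D=\delta_r$. A *fan* from $u\in X$ is a set of paths of length at most $r+1$ from $u$ to $X\setminus\{u\}$ that have interiors outside $X$ and share only $u$. Choose one fan for each $u\in X$. We claim that one of them has at most $h=2D(r+1)(1+rD)^r$ paths.

Let $X^0=X$. Given $X^i$, take a maximal family $\mathcal P_i$ of paths of length at most $r+1$ that join distinct pairs of $X^i$ and have disjoint interiors outside $X^i$. Then $|\mathcal P_i|\le D|X^i|$. Add the interiors to obtain $X^{i+1}$, so that $|X^{i+1}|\le(1+rD)|X^i|$.

At stage $i$, cut each remaining fan path at its first vertex in $X^i$ after the start. Discard it if $\mathcal P_i$ joins its ends. The paths of one fan have different far ends, so at most $2|\mathcal P_i|$ paths are discarded. By maximality, every other path has an interior vertex in $X^{i+1}$ and becomes shorter at the next stage. No path survives stage $r$. The fans thus have at most $h|X|$ paths in total, which proves the claim.

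Now start from $X=V$. Greedily compute a maximal fan for each $u\in X$, remove a $u$ whose fan has at most $h$ paths, and repeat. Let $\prec$ be the order of removal. Each path of another fan from $u$ meets the maximal fan outside $u$. So every fan from $u$ to the later variables has at most $h'=(r+1)h$ paths.

Take a breadth-first tree from $v$ through earlier variables, pruned so that its leaves are the members of $R(v)\setminus\{v\}$. Its depth is at most $r+1$. From an inner vertex $u$, follow one downward path through each child until a variable later than $u$ is met. These paths form a fan, so $u$ has at most $h'$ children. Hence $|R(v)|\le1+(h')^{r+1}$. □

### 4.2 Computing the Best Move at Distance r

**Theorem 3.**
For every fixed $r\ge1$ and every structure,
$$\Omega(\delta_r)\le\mathrm{cost}_r(\mathcal K)\le(2\delta_r)^{O(s^3)}.$$
The upper bound is attained by an algorithm with worst case RAM time $(2\delta_r)^{O(s^3)}\log n$ per flip. For bounded $s$, its one-time cost is polynomial.

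**Proof:**
We prove the upper bound in four steps, and then the lower bound.

*Step 1: splitting the gain.* Take the order of Lemma 5, and let $\Gamma^+(v)\subseteq R(v)$ be the set of later neighbors of $v$. Flipping the members of $F$ from last to first gives

$$f(x)-f(x\oplus F)=2\sum_{v\in F}S_v\big(x\oplus(F\cap\Gamma^+(v))\big).\tag{5}$$

A *pattern* is a graph $H$ on *roles* $1,\dots,j$, where $1\le j\le r$, with each edge directed toward the larger role. A *placement* gives each role $i$ a variable $v_i$ and a set $A_i\subseteq\Gamma^+(v_i)$ whose size is the outdegree of $i$, subject to:

(a) $v_{i'}\in A_i$ for every edge $i\to i'$;

(b) $v_{i'}\notin B_i$ for all $i'\ne i$, where $B_i=(\Gamma^+(v_i)\cup\{v_i\})\setminus A_i$.

By (b), the $v_i$ are distinct. With $F=\{v_1,\dots,v_j\}$, the two conditions give $F\cap\Gamma^+(v_i)=A_i$. Conversely, every nonempty move of size at most $r$, listed in increasing order, yields a placement of some pattern. By (5), it suffices to maximize $\sum_iS_{v_i}(x\oplus A_i)$ over the placements of each pattern.

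*Step 2: reading the tables.* The function $S_v(x\oplus A)$ is $S_v$ with some coefficients negated. Keep a copy of the sum layer of $v$ from Lemma 2, in the order of Section 3.2, for each of the at most $W^r$ possible sets $A$. This gives tables with $S_v(x\oplus A)=E_{v,A}(x|_{P(v)})$. A flip affects at most $2^{O(s)}W^r\tau$ cells and table entries.

List $P(v)$ as $u_1(v),\dots,u_s(v)$, with repetitions if needed. Form $H^*$ by attaching $s$ leaves to each role, and give its nodes values as follows.

- A role takes a value $(v,A,\alpha)$, where $A$ has the required size and $\alpha$ is an assignment to $P(v)$. This value *sits at* $v$, has weight $E_{v,A}(\alpha)$, and is always *available*.
- A leaf takes a value $(u,\xi)$ with $\xi\in\{0,1\}$. This value sits at $u$, has weight 0, and is available when $x_u=\xi$.

The edges of $H$ carry condition (a). The edge from a role to its $l$-th leaf requires $u=u_l(v)$ and $\xi=\alpha_u$, so available leaves force $\alpha=x|_{P(v)}$.

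We now seek the heaviest assignment of available values that satisfies the edge conditions and (b). Adjacent nodes sit at equal or adjacent variables, and every path in $H^*$ has length at most $r+1$.

*Step 3: enforcing (b).* We use the linear algebra method for representative families [2, 9]. Regard variables as elements of a prime field with between $N+1$ and $2N$ elements, and put $\pi_i(t)=\prod_{u\in B_i}(t-u)$. Let $y$ assign values to a set $I$ of nodes, and let $y'$ assign values to the others. Call them *compatible* if (b) holds across the two parts, that is, if

$$\prod_{\text{roles } i\in I,\ i'\notin I}\pi_i(v_{i'})\,\pi_{i'}(v_i)\ne0.$$

Each factor is the inner product of a coefficient vector and a vector of powers, both of length $W+1$. Taking tensor products, the whole product equals $\langle\varphi(y),\varphi'(y')\rangle$ for vectors of length at most $d=(W+1)^{r^2}$.

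For a family $\mathcal A$ of weighted assignments to $I$, scan the members by decreasing weight, breaking ties lexicographically. Keep $y$ if $\varphi(y)$ is outside the span of the vectors already kept. The result $\mathrm{red}(\mathcal A)$ has at most $d$ members. Every $\varphi(y)$ is spanned by the vectors of kept members that are at least as heavy. So if $y\in\mathcal A$ is compatible with $y'$, then some kept member of at least the same weight is compatible with $y'$.

A discarded member is also discarded from any larger family, and it affects no span. Hence $(\mathcal A,\mathcal B)\mapsto\mathrm{red}(\mathcal A\cup\mathcal B)$ is associative and commutative, and it can serve as the operation of an aggregate.

*Step 4: elimination.* We run bucket elimination [6] for every order of the nodes of $H^*$. The *context* of a node $\mu$ is the set of later nodes joined to $\mu$ by a path whose interior is earlier than $\mu$. The earliest node of the context, if any, is the parent of $\mu$. The context contains all later neighbors of $\mu$, and its members other than the parent lie in the parent's context. Let $I_\mu$ consist of $\mu$ and its descendants.

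Let $z$ be a value of $\mu$ that sits at $v$, and let $\sigma$ assign values to the context. Call $(z,\sigma)$ *admissible* if the edge conditions between $\mu$ and its context hold and every value in $\sigma$ sits in $R(v)$. Keep an aggregate $D_\mu(\sigma)$ with one slot for each admissible $(z,\sigma)$. An aggregate with no slots is empty.

The slot is empty if $z$ is unavailable. Otherwise, extend $z$ in all ways by one member of each child's total, with the child's context read from $(z,\sigma)$. Discard the results that violate (b) within $I_\mu$, and store their reduction. Finally, combine the totals of the roots in the same way and take the heaviest result.

Every assignment produced satisfies all the conditions. Conversely, take a valid full assignment in which all pairs $(z,\sigma)$ are admissible. We claim that its part on $I_\mu$ can be replaced by a member of $D_\mu(\sigma)$, keeping it valid and admissible and not lowering its weight. By induction, replace the parts below the children one at a time. Then apply Step 3 to the slot and to the total. Apart from (b), the nodes of $I_\mu$ interact with the rest only through $\sigma$, so the claim follows. Applying it to the roots shows that the result is at least as heavy as the given assignment.

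Every valid assignment is admissible for some node order. To see this, sort the nodes by the positions of their variables in $\prec$. A path that defines the context of $\mu$ becomes a walk in $G$ of length at most $r+1$, from $v$ to some $u\succeq v$, with no interior variable later than $v$. If $u\ne v$, the part after the last visit to $v$ shows that $u\in R(v)$. Maximizing over all patterns, all node orders and the empty move therefore gives the best move.

To bound the cost, put $h=r(s+1)$ and $Y=2^sW^{r+1}$. Each value belongs to at most $Y^h$ admissible pairs. A change in its weight or availability directly affects only those slots. A change in a total directly affects only slots of the value that its context gives to the parent. One change thus reaches at most $hY^{h^2}$ slots, all known in advance. Each slot is recomputed in $(2d)^{O(h)}$ steps, including Gaussian elimination. There are at most $h!$ node orders per pattern. With Step 2 and Lemmas 4 and 5, the total cost is $(2\delta_r)^{O(s^3)}$.

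Each aggregate has polynomially many slots, so its tree adds a factor $O(\log n)$. For bounded $s$, the whole construction has polynomial size and takes polynomial time.

*Lower bound.* We may assume that $\delta_r$ exceeds a large constant. Take a graph $J$ of density $\delta_r$ that occurs at depth $r$. Keep only the edges with the most common number $j$ of interior vertices. Delete $r$ vertices and call them *spare*. Then pass to a bipartite subgraph with at least half of the remaining edges. Its vertex set $X$ spans $m=\Omega(\delta_r|X|)$ edges. Give each edge a weight $a_e\in\{1,\dots,n\}$.

If $j\ge1$, an edge $e=uv$ with interior vertices $y_1,\dots,y_j$ contributes

$$-a_ex_{y_1}+n\Big(x_{y_1}(1-x_u)+x_{y_j}(1-x_v)+\sum_{i<j}(x_{y_i}-x_{y_{i+1}})^2\Big)$$

to $f$. This term is zero when the interior bits are 0. It equals $-a_e$ when all $j+2$ bits are 1, and it is nonnegative otherwise. At the string $1_{\{u,v\}}$, the best move of size at most $j$ therefore has gain $a_{uv}$.

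If $j=0$, let $X_1$ and $X_2$ be the two sides, and put

$$f=-n^2\sum_{v\in X_2}x_v-\sum_{uv}a_{uv}x_ux_v .$$

For an edge $uv$, consider the string in which $u$ is the only 1 in $X_1$ and $v$ is the only 0 in $X_2$. Flipping $v$ gains $n^2+a_{uv}$, and every other flip gains at most $n^2$.

In either case, add the term $-n^4x_p$ for $r-\max(j,1)$ of the spare variables $p$, and keep these bits at 0. A best move of size at most $r$ must flip all of them, which leaves exactly the radius treated above. So the best gains at the strings supported in $X$ determine all the weights. By Lemma 1, for some choice of weights the lists of $X$ hold $\Omega(m)$ words, and some flip costs $\Omega(\delta_r)$. □

A graph class has *bounded expansion* exactly when $\delta_r$ is bounded on it for each $r$ [14]. Theorem 3 and (4) now give the characterization.

**Corollary:** On any class of $k$-bounded structures, $\mathrm{cost}_r=O(1)$ if and only if $\delta_r=O(1)$. This holds for every $r$ if and only if the interaction graphs have bounded expansion. If they exclude a fixed complete bipartite graph, then also $\mathrm{cost}_r=n^{o(1)}$ if and only if $\delta_r=n^{o(1)}$.

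Each radius gives a different condition. For $r\ge2$, subdivide every edge of a complete graph exactly $r$ times. In a graph that occurs at depth $r-1$, no two vertices of degree at least 3 are adjacent, so $\delta_{r-1}\le2$. On the other hand, $\delta_r=\Omega(\sqrt N)$. Exact lookahead to distance $r-1$ and statistical lookahead both cost $O(1)$ here, while exact lookahead to distance $r$ costs $\Omega(\sqrt N)$.

## 5. CONCLUSIONS AND DISCUSSION

For partial update schemes, the only obstacle to constant cost at radius $r$ is a dense graph that occurs at depth $r$. High variable degree alone is not an obstacle. For single bit moves, a greedy elimination order achieves the optimal cost up to a constant factor whenever a fixed complete bipartite graph is excluded.

The results have several limits. The lower bounds do not cover algorithms that reach memory outside the flipped variable's list through computed addresses. Constant cost means $O(\log n)$ RAM time for the exact best move, although it means $O(1)$ time for finding an improving flip. Nothing here bounds the number of moves, which can be exponential on very sparse structures [10]. We have not implemented the algorithms, and the constants in Theorem 3 are large.

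Two quantitative questions remain. One is whether the factor $2^{O(s)}$ in Theorem 1 can be removed. The other is whether some analogue of $\tau$ determines the cost up to a constant factor for $r\ge2$.
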